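# The Evaluation Complexity of Unconstrained Optimization in Narrow Curved Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds for Newton-type methods are insensitive to the steepness of a straight valley, but they deteriorate polynomially once the valley bends. We determine how much of this loss is unavoidable. We consider functions whose Hessian is Lipschitz continuous after an unknown local change of variables with bounded second derivative. Let both constants be normalized to one, let $\kappa\ge1$ bound the Hessian in the new variables, let $\Delta\ge1$ bound the initial gap, and put $K=\log(\kappa/\epsilon)/\log(1/\epsilon)$. For small $\epsilon$ and unrestricted dimension, we prove the following. (a) The number of evaluations necessary and sufficient to obtain $\|\nabla f(x)\|\le\epsilon$ is, up to constant factors, $\Delta\epsilon^{-3/2}K^{(1/2+o(1))\log_2K}$. (b) If the large eigenvalues form a fixed number $m$ of clusters and the initial gradient is bounded, this number is $\Theta(\Delta\epsilon^{-3/2}(1+\log K)^m)$. (c) Even for a strongly convex quadratic composed with a map close to the identity, no bound polylogarithmic in $\kappa$ is possible. The upper bounds are attained by a deterministic regularized Newton method without line search, given the constants of the class. The lower bounds hold for randomized algorithms that receive derivatives of all orders.

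**Keywords** Regularized Newton methods, Curved valleys, Penalty functions, Global complexity bound, Lower complexity bound

**Mathematics Subject Classification** 90C30, 90C60, 65K05, 49M15

## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x),\tag{1.1}$$

where $f$ is of class $C^2$ and is accessible only through its values and derivatives. We measure the cost of an algorithm by the number of points at which it evaluates them before finding $x$ with $\|\nabla f(x)\|\le\epsilon$.

Suppose that $f(x_0)-\inf f\le\Delta$ and that $\nabla^2f$ is Lipschitz continuous with modulus $L_H$. Cubic regularization then needs $O(\Delta\sqrt{L_H}\,\epsilon^{-3/2})$ evaluations [5, 16], and Carmon, Duchi, Hinder and Sidford [4] proved that this is optimal. The bound does not contain $\|\nabla^2f\|$. Thus a straight valley costs nothing extra, however steep its walls are.

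Ueda and Yamashita [19] sought a Newton-type method with a complexity bound whose subproblems are linear equations. Their method takes the step $-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k)$ and adjusts $\mu_k$ in place of a line search. Later methods of this kind attain the rate of cubic regularization for convex functions [7, 15]. With negative curvature steps they also attain it for nonconvex functions, up to a logarithm in [11] and without one in [20].

In the experiments of [19], the proposed method failed on exactly one problem, MARATOSB. This is the case $\rho=10^6$ of the two-dimensional function

$$f(x)=x_1+\rho(\|x\|^2-1)^2.\tag{1.2}$$

The two competing methods needed about a thousand evaluations. The valley of (1.2) is curved, so $L_H$ is of order $\rho$ and the bound above grows like $\sqrt\rho$. Polynomial growth really occurs for the standard methods (Remark 2.1). Rosenbrock's function and quadratic penalty functions [10] have the same structure. Yet the difficulty comes only from the coordinates. If $\|x\|^2-1$ and the polar angle are used as variables, then $\rho$ multiplies a quadratic and disappears from the Lipschitz constant.

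Remedies exist when such structure is supplied to the algorithm. They include second-order corrections [9] and trust funnels [6] for given constraints, geodesic corrections for given residuals [13, 18], and cubic regularization with a given retraction [1]. Unknown changes of variables have been studied for first-order methods under hidden convexity [8]. We ask what a Newton-type method must pay for not knowing the right coordinates.

We assume that $f$ has a Lipschitz continuous Hessian in *some* local coordinates with bounded second derivative (Assumption 1). After normalization, let $\kappa$ bound the Hessian in these coordinates, and define

$$K:=\frac{\log(\kappa/\epsilon)}{\log(1/\epsilon)}.\tag{1.3}$$

For $\Delta\ge1$ and small $\epsilon$, we show that the dimension-free complexity $\mathcal N$ of this class satisfies

$$c\,\Delta\epsilon^{-3/2}K^{\frac12\log_2K-C\log\log(K+2)}\ \le\ \mathcal N\ \le\ C\,\Delta\epsilon^{-3/2}K^{\frac12\log_2K+8}\tag{1.4}$$

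with absolute constants $c,C>0$. Hence the classical bound $O(\Delta\epsilon^{-3/2})$ survives if and only if $\kappa$ is bounded by a power of $1/\epsilon$. For fixed $\epsilon$, the cost grows more slowly than every power of $\kappa$, but faster than every power of $\log\kappa$. The expression $K^{(1/2+o(1))\log_2K}$ is the growth rate of the number of partitions of $K$ into powers of two [14], and a similar count appears in both halves of the proof. If the large eigenvalues form a fixed number $m$ of clusters and $\|\nabla f(x_0)\|\le1$, we obtain the exact order $\Delta\epsilon^{-3/2}(1+\log K)^m$.

Several ingredients are borrowed. The outer iteration switches between regularized Newton and negative curvature steps as in [11], and its count uses $\log\|\nabla f\|$ as in [7, 15]. Our step estimate follows the local error bound argument of [19, Lemma 4.1]. Hessian errors proportional to the gradient are absorbed by regularization as in [17]. The recursion in which short steps repair long ones resembles the method of Kelner et al. [12] for convex sums with orthogonal components. The lower bound uses the randomized chain technique of [4], with doubly exponentially decreasing scales as in [2]. Its new element is a tree of valleys in which each unresolved branch conceals the later ones, and in which this concealment is itself a small change of variables.

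Section 2 defines the problem classes, and Section 3 states the algorithm. Sections 4 and 5 prove the upper bounds. Section 6 proves the lower bounds and combines the two. Section 7 lists what remains open.

Norms are Euclidean norms or the induced operator norms, and $D^i$ denotes the $i$-th derivative. The closed ball with center $x$ and radius $r$ is $B(x,r)$. We use two standard facts on the ordered eigenvalues of a symmetric matrix $A$. Adding a symmetric $E$ moves each of them by at most $\|E\|$ (Weyl). Passing to $M^TAM$ with $M$ nonsingular multiplies each of them by a number between the extreme eigenvalues of $M^TM$ (Ostrowski).

## 2 Problem classes

This section makes the notion of a curved valley precise. Let $\Omega:=\{x\mid f(x)\le f(x_0)\}$ and $\kappa\ge1$.

**Assumption 1.**

(a) $f(x_0)-\inf f\le\Delta$.

(b) *There are $R,L>0$ such that every $a\in\Omega$ has a $C^2$ map $\Psi_a:B(0,R)\to\mathbb R^n$ with*
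$$\Psi_a(0)=a,\qquad D\Psi_a(0)=I,\qquad\|D^2\Psi_a\|\le1/R,$$
*for which $F_a:=f\circ\Psi_a$ has an $L$-Lipschitz continuous Hessian and $\|\nabla^2F_a(0)\|\le\kappa LR$.*

We call $\Psi_a$ a *chart*. Algorithms have no access to the charts. The choice $\Psi_a(y)=a+y$ gives the usual Lipschitz condition.

Replacing $f(x)$ by $f(Rx)/(LR^3)$, **we assume from now on that $R=L=1$**, and we take $0<\epsilon\le1/2$. In the original units, $\Delta\epsilon^{-3/2}$ becomes $\Delta\sqrt L\,\epsilon^{-3/2}$, and $\epsilon$ in (1.3) becomes $\epsilon/(LR^2)$.

Some results use the following additional condition, where $m\ge1$ and $\beta\ge2$.

**Assumption 2.** *For every $a\in\Omega$, the eigenvalues of $\nabla^2F_a(0)$ that exceed $\beta$ are covered by $m$ intervals of the form $[\rho,\beta\rho]$.*

We give two sufficient conditions.

**Proposition 2.1.**

(a) *Let $f=F\circ\Phi$, where $\nabla^2F$ is bounded and Lipschitz continuous, and $\Phi$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ bounded. Then Assumption 1 (b) holds with $R$ and $L$ independent of $\sup\|\nabla^2F\|$.*

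(b) *Let $f=\varphi+\frac12\sum_i\rho_ic_i^2$, where $\varphi$ and $c=(c_i)$ are $C^3$ and $\rho_i>0$. Suppose that $\Omega$ lies in a compact set $X$ on which $Dc$ has full row rank. Then Assumptions 1 (b) and 2 hold with $\kappa=C(1+\max_i\rho_i)$ and with $m$ equal to the number of distinct weights. The constants $R,L,\beta,C$ depend only on $\varphi$, $c$ and $X$.*

**Proof.** For (a), take

$$\Psi_a(y):=\Phi^{-1}\big(\Phi(a)+D\Phi(a)y\big),\qquad\text{so that}\qquad F_a(y)=F\big(\Phi(a)+D\Phi(a)y\big).\tag{2.1}$$

For (b), put $B:=Dc(a)$ and
$$\Phi_a(x):=x-a+B^T(BB^T)^{-1}\big(c(x)-c(a)-B(x-a)\big).$$
Then $D\Phi_a(a)=I$ and $B\Phi_a(x)=c(x)-c(a)$. By compactness, $\Phi_a$ has a local inverse $\Psi_a$ on a ball of uniform radius, with uniformly bounded derivatives up to order three. Since $c(\Psi_a(y))=c(a)+By$, the function $F_a$ is the sum of $\varphi\circ\Psi_a$ and a quadratic with Hessian $B^T\mathrm{diag}(\rho_i)B$. The nonzero eigenvalues of this matrix are within a uniform factor of the weights, and $\nabla^2(\varphi\circ\Psi_a)(0)$ moves them by a bounded amount. □

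**Remark 2.1.** The standard methods need polynomially many steps on such functions. Consider (1.2) with $x_0=(0,1)^T$ and large $\rho$, and put $c(x):=\|x\|^2-1$. On $\Omega$ we have $c=O(\rho^{-1/2})$. If $x$ and $x+d$ lie in $\Omega$, then
$$\nabla f(x)^Td+\tfrac12d^T\nabla^2f(x)d=d_1+2\rho\,c(x)\big(c(x+d)-c(x)\big)+4\rho(x^Td)^2.$$
The first two terms on the right are $O(1)$. If the sum is nonpositive, then $x^Td=O(\rho^{-1/2})$, and so $\|d\|^2=c(x+d)-c(x)-2x^Td=O(\rho^{-1/2})$. The accepted steps of the method of [19], of the trust-region Newton method and of cubic regularization decrease both $f$ and its quadratic model. These methods therefore need at least a constant times $\rho^{1/4}$ steps to travel a fixed distance.

For an integer $q\ge2$, let $\mathcal P^q(\Delta,\kappa)$ consist of the problems, in all dimensions, that satisfy Assumption 1 with $C^q$ charts such that $\|D^i\Psi_a\|\le1$ for $2\le i\le q$. Thus $\mathcal P^2(\Delta,\kappa)$ is the class of Assumption 1, and it contains the others. Let $\mathcal P^q_{m,\beta}(\Delta,\kappa)$ be the subclass in which Assumption 2 holds and $\|\nabla f(x_0)\|\le1$.

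An *evaluation* at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. An algorithm chooses each point as a measurable function of the earlier answers and a random seed. We denote by $\mathcal N(\mathcal P,\epsilon)$ the least $k$ for which some algorithm, on every problem of $\mathcal P$, has with probability at least $1/2$ a point with $\|\nabla f(x)\|\le\epsilon$ among its first $k$ points.

## 3 Proposed algorithm

We now describe the method. We write $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$ and $\Lambda_k:=\max(0,-\lambda_{\min}(H_k))$.

Given a step $d$, we would like to move to the unknown point $\Psi_{x_k}(d)$. The point $x_k+d$ is within $\|d\|^2/2$ of it, but may lie high on the wall of the valley. We keep this point and return to the floor by further regularized Newton steps. The Hessian of $f$ differs from the Hessian in a chart by a term of size $\|\nabla f\|$, so the regularization can be lowered only as the gradient falls. Moreover, each correcting step makes its own second-order error. This leads to a recursion.

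The method has a parameter $\omega$, chosen below. Put
$$r:=\omega^7\sqrt\epsilon,\qquad\alpha_j:=\omega^j.$$

**The Corrected Regularized Newton Method**

**Step 0:** Take the starting point $x_0$ and put $k:=0$.

**Step 1:** Stop if $\|g_k\|\le\epsilon$.

**Step 2:** If $r\Lambda_k\le\|g_k\|$, compute
$$d_k:=-\big(H_k+2r^{-1}\|g_k\|I\big)^{-1}g_k.$$
Otherwise, let $d_k$ be an eigenvector of $H_k$ for $-\Lambda_k$ with $\|d_k\|=r$ and $g_k^Td_k\le0$.

**Step 3:** Put $\tau_k:=4\|g_k+H_kd_k\|+\frac14\|g_k\|$, $r_0:=\|d_k\|$ and $r_{j+1}:=\omega^{-5j-1}r_j^2$ for $j\ge0$.

**Step 4:** Put $x_{k+1}:=\mathrm{Correct}(x_k+d_k,1,\tau_k)$, increase $k$ by one, and return to Step 1.

**Procedure $\mathrm{Correct}(x,j,\tau)$**

**Step C1:** If $\|\nabla f(x)\|\le\tau$, return $x$.

**Step C2:** Put $\theta:=\alpha_j\tau/r_j$, choose $\lambda$ by rule (A) or (B), and put
$$\mu:=\max\big(2\tau/r_j,\ \lambda r_j/\alpha_j^3\big).$$

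**Step C3:** Put $\bar x:=\mathrm{Correct}(x,j,\alpha_j\mu)$.

**Step C4:** Compute $x^+:=\bar x-(\nabla^2f(\bar x)+\mu I)^{-1}\nabla f(\bar x)$.

**Step C5:** Return $\mathrm{Correct}(x^+,j+1,\tau)$.

The two rules are as follows.

(A) $\omega:=1/(100K)$ and $\lambda:=\theta$.

(B) $\omega:=1/(100m\beta)$, and $\lambda$ is the least eigenvalue of $H_k$ in $[\theta,\infty)$.

Rule (B) is used only under Assumption 2. With either rule, $H_k$ has no eigenvalue in $[\theta,\lambda)$. With rule (A), the procedure only solves linear equations. Values of $f$ are never used.

## 4 Convergence of the correction procedure

Here we prove that the procedure is well defined and count its steps. Throughout Sections 4 and 5, Assumption 1 holds, and so does Assumption 2 whenever rule (B) is used. We fix an iteration $k$ with $\|g_k\|>\epsilon$, and write $\Psi_k$ and $F_k$ for $\Psi_{x_k}$ and $F_{x_k}$.

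We begin with elementary estimates. For any $C^2$ map $\Psi$, the function $F=f\circ\Psi$ satisfies

$$\nabla F=D\Psi^T\nabla f,\qquad\|\nabla^2F-D\Psi^T\nabla^2f\,D\Psi\|\le\|D^2\Psi\|\,\|\nabla f\|.\tag{4.1}$$

In particular, $\|\nabla^2F_k(0)-H_k\|\le\|g_k\|$.

Put $\Gamma_k:=\max(\|g_k\|,r\Lambda_k)$. In the first case of Step 2, $\|d_k\|\le r$ and $\|g_k+H_kd_k\|=2\|g_k\|\|d_k\|/r$. In the second case, $r\Lambda_k\le\|g_k+H_kd_k\|\le2r\Lambda_k$. Hence

$$0<\|d_k\|\le r,\qquad\Gamma_k/4\le\tau_k\le9\Gamma_k.\tag{4.2}$$

Let $t:=r_0/\omega^6\le\omega\sqrt\epsilon$. Then $r_j=\omega^{5j+6}t^{2^j}$. For $j\ge1$, this gives

$$r_j\le\alpha_j^5r,\qquad r_{j+1}\le\alpha_j^2r_j,\qquad\alpha_{j+1}r_{j+1}=\frac{r_j^2}{\alpha_j^4},\qquad\frac{\alpha_j}{r_j}\ge\omega^{-10}\epsilon^{-2^{j-1}}.\tag{4.3}$$

The first lemma moves the center of the chart. Let $\sigma:=5\tau_k/r$, and let $H_k^+$ be $H_k$ with its negative eigenvalues replaced by zero.

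**Lemma 4.1.** *For every $w\in B(x_k,2r)$ there are a $C^2$ map $\Psi$ on $B(0,r)$ and a matrix $A\succeq0$ with the following properties.*

(a) *$\Psi(0)=w$, $D\Psi(0)=I$ and $\|D^2\Psi\|\le2$.*

(b) *$F:=f\circ\Psi$ satisfies $\|\nabla^2F-A\|\le\sigma$ on $B(0,r)$.*

(c) *The ordered eigenvalues of $A$ are within a factor $2$ of those of $H_k^+$.*

(d) *Every $x\in B(w,r/2)$ equals $\Psi(y)$ for some $y$ with $\|y\|\le2\|x-w\|$.*

**Proof.** Property (d) follows from (a), because $y\mapsto y+x-\Psi(y)$ is a contraction of $B(0,2\|x-w\|)$ into itself. The same argument for $\Psi_k$ gives $w=\Psi_k(\hat y)$ with $\|\hat y\|\le4r$.

The singular values of $M:=D\Psi_k(\hat y)^{-1}$ lie in $[1-5r,1+5r]$. Put $\Psi(y):=\Psi_k(\hat y+My)$ and $A:=M^TH_k^+M$. Then (a) and (c) hold. Since $\|\hat y+My\|\le6r$, we have
$$\|\nabla^2F(y)-A\|\le\|M\|^2(\Lambda_k+\|g_k\|+6r).$$
By (4.2), $\Lambda_k\le4\tau_k/r$, $\|g_k\|\le4\tau_k$ and $r^2\le4\omega^{14}\tau_k$. These bounds give (b). □

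Put $\gamma_j:=\frac34-20\alpha_j$. We say that a call $\mathrm{Correct}(x,j,\tau)$ is *valid with witness $w$* if

$$\tau\ge\tau_k,\qquad\|x-w\|\le\alpha_jr_j,\qquad\|\nabla f(w)\|\le\gamma_j\tau,\qquad\|w-x_k\|\le2r-2r_j.\tag{4.4}$$

We refer to $j$ as the *level* of the call and to $\theta=\alpha_j\tau/r_j$ as its *threshold*. A call is *active* if it does not return in Step C1. The *chain* of a call consists of the call itself, the call that it makes in Step C3, the call that the latter makes in Step C3, and so on.

In the proofs below we abbreviate $\alpha:=\alpha_j\le1/100$ and $s:=r_j$. By (4.2) and (4.3), a valid call satisfies

$$\sigma s\le\alpha^4\tau,\qquad\theta\ge\omega^{-9}\max\big(\|g_k\|,\ \epsilon^{1-2^{j-1}}\big).\tag{4.5}$$

Next, we bound the length of a chain.

**Lemma 4.2.** *Consider a valid call of level $j$.*

(a) *If it is active, then $H_k$ has an eigenvalue in $[\theta,\infty)$, and $\theta\le2\kappa$.*

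(b) *All calls of its chain are valid with the same witness. At most $K/2^{j-1}$ of them are active.*

(c) *Under rule (B), there are $m$ intervals, depending only on $k$, with the following property. If the call is active, at least one interval meets $[\theta,\infty)$, and strictly fewer do so for the threshold of the call in Step C3. In particular, the chain has at most $m$ active calls.*

**Proof.** Apply Lemma 4.1 at the witness, and write $x=\Psi(y)$ with $\|y\|\le2\alpha s$. If all eigenvalues of $H_k$ are below $\theta$, then $\|A\|\le2\theta$. By (4.1) and (4.5),
$$\|\nabla f(x)\|\le(1+\alpha)\big(\gamma_j\tau+2\alpha s(2\theta+\sigma)\big)\le\tau,$$
so the call is not active. Since $\|g_k\|\le\theta/2$, an eigenvalue $\lambda'\ge\theta$ of $H_k$ is within a factor $2$ of an eigenvalue of $\nabla^2F_k(0)$. Thus $\lambda'\le2\kappa$, which proves (a).

Step C3 keeps $x$ and $j$ and multiplies $\tau$ by at least $2\alpha/s\ge\epsilon^{-2^{j-1}}$. So it preserves (4.4). By (4.5), the $i$-th call of the chain has threshold at least $2\epsilon^{1-i2^{j-1}}$. If this call is active, then (a) and $\kappa=\epsilon^{1-K}$ give $i2^{j-1}\le K$. This proves (b).

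Under rule (B) we have $\theta/2>\beta$. Hence every eigenvalue $\lambda'\ge\theta$ of $H_k$ lies in one of the intervals $[\rho/2,2\beta\rho]$, where $[\rho,\beta\rho]$ runs over the intervals of Assumption 2. The next threshold is $\alpha^2\mu/s\ge\lambda/\alpha\ge100\beta\lambda$. It lies above the interval containing $\lambda$, and (c) follows. □

The key lemma shows that one Newton step essentially squares the distance to a witness, provided that we allow the witness to change.

**Lemma 4.3.** *Consider an active valid call with witness $w$. Suppose that Step C3 returns $\bar x$ with $\|\nabla f(\bar x)\|\le\alpha\mu$ and $\delta:=\|\bar x-w\|\le2\alpha s$. Then $\nabla^2f(\bar x)+\mu I\succ0$,*

$$\|x^+-w\|\le(1+7\alpha)\big(\delta+\|\nabla f(w)\|/\mu\big),\tag{4.6}$$

*and the call in Step C5 is valid.*

**Proof.** Apply Lemma 4.1 at $w$ and write $\bar x=\Psi(y)$. From $\|y\|\le\delta+\|y\|^2$ and $\|y\|\le2\delta$ we get $\|y\|\le(1+\alpha)\delta$. The matrix $S:=D\Psi(y)$ satisfies $\|S-I\|\le\alpha^2$. By (4.1) and $\sigma\le\alpha^4\mu$,
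$$S^T(\nabla^2f(\bar x)+\mu I)S=A+\mu I+E,\qquad\|E\|\le\sigma+2\alpha\mu+3\alpha^2\mu\le3\alpha\mu.$$
This matrix is positive definite. The vector $p:=S^{-1}(x^+-\bar x)$ solves

$$(A+\mu I+E)p=-\nabla F(y)=-(\nabla f(w)+Ay+e),\qquad\|e\|\le\sigma\|y\|.\tag{4.7}$$

Put $b:=\nabla f(w)+e+Ep$ and $z:=y+p$. Then

$$p=-(A+\mu I)^{-1}(Ay+b),\qquad z=(A+\mu I)^{-1}(\mu y-b).\tag{4.8}$$

Since $A\succeq0$, both $\|p\|$ and $\|z\|$ are at most $\xi:=\|y\|+\|b\|/\mu$. Therefore $\xi\le(1+\alpha)^2\delta+\|\nabla f(w)\|/\mu+3\alpha\xi$. Using $\mu\ge2\tau/s$, we obtain

$$\xi\le(1+6\alpha)\big(\delta+\|\nabla f(w)\|/\mu\big)\le s/2.\tag{4.9}$$

As $x^+=\Psi(y)+Sp$, we have $\|x^+-\Psi(z)\|\le\xi^2$. Also $\|\Psi(z)-w\|\le\xi+\xi^2$. These two bounds and (4.9) give (4.6).

To find a new witness $w^+$, we distinguish the two possible values of $\mu$.

*Case (i): $\mu=2\tau/s$.* Put $w^+:=\Psi(z)$. By (4.7) and Lemma 4.1 (b), $\nabla F(z)$ is within $\sigma\|p\|$ of $-(\mu I+E)p$. Hence
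$$\|\nabla f(w^+)\|\le(1+\alpha)(1+4\alpha)\mu\xi\le(1+12\alpha)(4\alpha+\gamma_j)\tau\le(\gamma_j+13\alpha)\tau.$$

*Case (ii): $\mu=\lambda s/\alpha^3$.* By Lemma 4.1 (c), each eigenvalue of $A$ is less than $2\theta$ or at least $\lambda/2$. Let $P$ be the spectral projector of $A$ for the eigenvalues less than $2\theta$, and put $w^+:=\Psi(Pz)$. By (4.8) and (4.9),
$$\|z-Pz\|\le2\mu\xi/\lambda\le s^2/\alpha^3.$$
Moreover, since $\theta s=\alpha\tau$,
$$\|\nabla f(w^+)\|\le(1+\alpha)\big(\gamma_j\tau+(2\theta+\sigma)s/2\big)\le(\gamma_j+3\alpha)\tau.$$

In both cases $\|\nabla f(w^+)\|\le\gamma_{j+1}\tau$, $\|w^+-w\|\le s$ and
$$\|x^+-w^+\|\le\xi^2+2s^2/\alpha^3\le s^2/\alpha^4=\alpha_{j+1}r_{j+1}.$$
Since $2r_{j+1}\le s$, all conditions of (4.4) hold at level $j+1$. □

We can now prove the main result of this section. Put $J:=1+\lfloor\log_2K\rfloor$.

**Theorem 4.1.** *A valid call of level $j$ with witness $w$ terminates, makes only valid calls, and returns a point $x'$ with*
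$$\|\nabla f(x')\|\le\tau,\qquad\|x'-w\|\le r_j.$$
*If $j=1$, the total number of executions of Step C4 is at most $5K^{(1+\log_2K)/2}$ under rule (A), and at most $\binom{J+m}{m}-1$ under rule (B).*

**Proof.** We use downward induction on $j$. The first assertion is clear for calls that are not active. By Lemma 4.2 (b), this covers all $j>J$.

Suppose that the chain has $h\ge1$ active calls. Lemma 4.2 gives $h\le1/(100\omega)$ under either rule. Let $\mu_1,\dots,\mu_h$ be their regularization parameters. Their Newton steps are executed in the order $i=h,\dots,1$. Let $\delta_i$ be the distance to $w$ just before step $i$, and let $\delta_0:=\|x'-w\|$. Then $\delta_h\le\alpha s$, and the gradient condition of Lemma 4.3 holds for $i=h$.

Suppose that the hypotheses of Lemma 4.3 hold at step $i$. By that lemma and the induction hypothesis, the $i$-th call meets its tolerance. This is the gradient condition for step $i-1$. Its output lies within $2r_{j+1}$ of $x^+$, so
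$$\delta_{i-1}\le(1+7\alpha)\big(\delta_i+\|\nabla f(w)\|/\mu_i\big)+2\alpha^2s.$$
For $i\ge2$ we have $\mu_i\ge4\alpha\tau/s^2$, and hence $\delta_{i-1}\le\delta_i+17\alpha^2s$. Since $17\alpha h\le1$, the bound $\delta_i\le2\alpha s$ persists down to $i=1$. Finally,
$$\delta_0\le(1+7\alpha)\big(2\alpha+\tfrac38\big)s+2\alpha^2s\le s.$$

It remains to count the steps. A chain of level $j$ contains at most $K/2^{j-1}$ Newton steps, and each of them starts one chain of level $j+1$. With $u:=\log_2K+\frac12$, the total is at most
$$\sum_{j=1}^JK^j2^{-j(j-1)/2}=2^{u^2/2}\sum_{j=1}^J2^{-(j-u)^2/2}\le5K^{(1+\log_2K)/2}.$$

Under rule (B), let $N(j,i)$ be the largest number of Newton steps in a valid call of level $j$ for which at most $i$ of the intervals of Lemma 4.2 (c) meet $[\theta,\infty)$. Step C5 does not lower the threshold. Therefore
$$N(j,i)\le N(j,i-1)+1+N(j+1,i),\qquad N(j,0)=N(J+1,i)=0.$$
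Pascal's rule gives $N(j,i)+1\le\binom{J+1-j+i}{i}$. □

## 5 Global complexity bound

We turn to the outer iteration. The next lemma shows that it is monotone, although the intermediate points need not lie in $\Omega$.

**Lemma 5.1.** *Suppose that $x_k\in\Omega$ and $\|g_k\|>\epsilon$. Then the call in Step 4 is valid, and*
$$\|g_{k+1}\|\le\tau_k,\qquad f(x_{k+1})\le f(x_k)-\frac{\tau_k\|d_k\|^2}{72r}.$$

**Proof.** Put $w:=\Psi_k(d_k)$. Then $\|x_k+d_k-w\|\le r_0^2/2\le\alpha_1r_1$ and $\|w-x_k\|\le2r-2r_1$. By (4.1),
$$\|\nabla f(w)\|\le2\|\nabla F_k(d_k)\|\le2\big(\|g_k+H_kd_k\|+r\|g_k\|+r^2/2\big)\le\tau_k/2\le\gamma_1\tau_k.$$
So the call is valid. Theorem 4.1 gives $\|g_{k+1}\|\le\tau_k$ and $\|x_{k+1}-w\|\le r_1$.

In both cases of Step 2 we have $g_k^Td_k+\frac12d_k^TH_kd_k\le-\Gamma_k\|d_k\|^2/(2r)$. Taylor's formula for $F_k$ and (4.2) yield
$$f(w)-f(x_k)\le\Big(-\frac{\Gamma_k}{2r}+\frac{\|g_k\|}2+\frac r6\Big)\|d_k\|^2\le-\frac{\Gamma_k\|d_k\|^2}{4r}\le-\frac{\tau_k\|d_k\|^2}{36r}.$$

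Now apply Lemma 4.1 at $w$, and write $x_{k+1}=\Psi(y)$ with $\|y\|\le2r_1$. Since $\nabla^2F\succeq-\sigma I$ and $\|\nabla F(y)\|\le2\tau_k$,
$$f(x_{k+1})-f(w)\le2\tau_k\|y\|+\tfrac\sigma2\|y\|^2\le5\tau_kr_1=5\tau_k\|d_k\|^2/\omega.$$
The assertion follows from $5/\omega\le1/(72r)$. □

This lemma gives the upper bounds.

**Theorem 5.1.** *Suppose that Assumption 1 holds with $R=L=1$, that $\epsilon\le1/2$ and that $\|g_0\|>\epsilon$. For rule (B), suppose also that Assumption 2 holds. Then the method stops after at most*

$$2^{18}\omega^{-7}\Delta\epsilon^{-3/2}+\log_2(\|g_0\|/\epsilon)+1\tag{5.1}$$

*iterations. If $\Delta\ge1$, the number of evaluations is bounded as follows.*

(a) *Under rule (A), it is at most $C\Delta\epsilon^{-3/2}K^{\frac12\log_2K+8}$, where $C$ is an absolute constant.*

(b) *Under rule (B) and $\|g_0\|\le1$, it is at most $C\Delta\epsilon^{-3/2}(1+\log_2K)^m$, where $C$ depends only on $m$ and $\beta$.*

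**Proof.** By Lemma 5.1, all $x_k$ lie in $\Omega$. Put
$$V_k:=2^{18}\,\frac{f(x_k)-\inf f}{r\epsilon}+\log_2\frac{\|g_k\|}\epsilon.$$
This number is positive until the method stops. We show that $V_{k+1}\le V_k-1$, which proves (5.1).

If $\|d_k\|\le r/32$, then $d_k$ is a regularized Newton step and $\tau_k\le\|g_k\|/2$. So the second term decreases by at least one, and the first does not increase. If $\|d_k\|>r/32$, then $f$ decreases by at least $2^{-17}\tau_kr$. So the first term decreases by at least $2\tau_k/\epsilon\ge1+\log_2(\tau_k/\|g_k\|)$, while the second increases by at most $\log_2(\tau_k/\|g_k\|)$.

Each iteration needs one evaluation at $x_k+d_k$ and one for each execution of Step C4. Taylor's formula for $F_0$ at $-g_0/\|g_0\|$ gives $\|g_0\|\le\Delta+\kappa$. Hence $\log_2(\|g_0\|/\epsilon)\le\log_2(2\Delta)+K\log_2(1/\epsilon)$. Both bounds now follow from Theorem 4.1. □

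**Remark 5.1.** Consider minimizing $\varphi$ subject to $c(x)=0$ from a feasible point $x_0$, where $\varphi$ and $c$ are $C^3$ and $\varphi(x_0)-\inf\varphi\le\Delta$. Suppose that for some $\bar\epsilon>0$ the set $\{\varphi\le\varphi(x_0),\ \|c\|\le\bar\epsilon\}$ is compact and $Dc$ has full row rank on it. For small $\epsilon$, apply the method once to $\varphi+\Delta\epsilon^{-2}\|c\|^2$. On $\Omega$ we have $\|c\|\le\epsilon$, and Proposition 2.1 (b) gives $K=O(1)$. Thus an $\epsilon$-approximate KKT point is found in $O(\epsilon^{-3/2})$ evaluations of the penalty function alone.

## 6 Lower complexity bound

We now show that the recursion of Section 3 cannot be avoided. Fix $q\ge2$. In this section, $C$ denotes constants that depend only on $q$, and $\epsilon$ is smaller than a constant $\epsilon_0(q)$.

### 6.1 Construction of hard functions

Consider a finite rooted tree with $T$ nodes, in which the children of each node are ordered. Let $|t|$ be the depth of a node $t$, and let $p(t)$ be its parent. Let $M(t)$ consist of the earlier siblings of $t$ and all their descendants. We call integer labels $\ell_t$ on the non-root nodes *admissible* if

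$$\ell_s\ge q^{|s|}\ \text{ for all }s,\qquad\ell_s\ge\ell_t+q^{|s|}\ \text{ whenever }s\in M(t).\tag{6.1}$$

Let $\ell^*$ be the largest label, with $\ell^*:=0$ if $T=1$.

Take $N$ copies of such a labelled tree, and attach the root of each copy as the last child of the root of the preceding copy. We continue to call these $N$ nodes *roots*, and we measure depth within each copy. The notations $p(t)$ and $M(t)$ now refer to the combined tree. Thus, for a root $t$, the set $M(t)$ consists of the non-root nodes of the preceding copy. No set $M(t)$ contains a root. Number the nodes $1,\dots,NT$ in preorder. Then $M(t)$ is the set of nodes strictly between $p(t)$ and $t$, and $M(1)=\emptyset$.

Each node has a block of variables $x_t\in\mathbb R^{n_0}$ and a unit vector $v_t\in\mathbb R^{n_0}$. In this section, subscripts of $x$ denote blocks, and the starting point is the origin. Let $a_0\in(0,1]$ and small constants $c_0,c_2>0$ be given. Define
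$$\eta:=c_2T^{-q-2},\qquad Q:=1/(\eta a_0),$$
and assign scales and weights by
$$a_t:=a_0,\quad\rho_t:=c_0a_0\quad\text{for roots},\qquad a_t:=\eta\,a_{p(t)}^q,\quad\rho_t:=Q^{(q+3)\ell_t}\quad\text{otherwise}.$$
Induction gives $\eta a_s\ge Q^{-q^{|s|}}$. Hence (6.1) implies

$$\rho_t\le\eta\,a_s^{q+2}\rho_s\quad\text{whenever }s\in M(t).\tag{6.2}$$

Fix a nondecreasing $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The quantity
$$\zeta_t:=\frac{v_t^Tx_t}{\sqrt{a_t^2+\|x_t\|^2}}\in(-1,1)$$
measures the progress made at node $t$. Progress at a node switches on its children one after another. Namely, we put $b_1:=1$, and for $t>1$,
$$b_t:=\begin{cases}h\big(4T(\zeta_{p(t)}-\frac14)-i+1\big)&\text{if $t$ is not a root and is the $i$-th child of $p(t)$},\\ h(4\zeta_{p(t)}-2)&\text{if $t$ is a root}.\end{cases}$$
For non-root nodes, put
$$u_t:=x_t-a_tb_t\,h(2-\|x_t\|^2)\,v_t,\qquad\chi_t:=h\Big(2-\frac{50\|u_t\|^2}{a_t^2}\Big),\qquad e_t:=\frac{\rho_t}2\big(\|u_t\|^2-\|x_t\|^2\big).$$
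For roots, put $e_t:=-16c_0a_0^3\,b_t(1+\zeta_t)$. The hard function is the $C^\infty$ function

$$f(x):=\sum_t\frac{\rho_t}2\|x_t\|^2+\sum_te_t\prod_{s\in M(t)}\chi_s.\tag{6.3}$$

The floor of the valley of node $s$ is the set $\{u_s=0\}$. The term $e_t$ is visible only near the floors of all valleys in $M(t)$.

### 6.2 Properties of the hard functions

Let $\varphi:=\sum_{t\text{ root}}(\frac{\rho_t}2\|x_t\|^2+e_t)$, which depends only on the root blocks, and let
$$F(y):=\varphi(y)+\sum_{s\text{ not a root}}\frac{\rho_s}2\|y_s\|^2.$$
First, we show that (6.3) is $F$ in slightly distorted coordinates. As in the Morse lemma, we absorb a perturbation into a square.

**Lemma 6.1.** *If $c_2$ is small enough, depending only on $q$, then $f=F\circ\Phi$ for a $C^\infty$ map $\Phi$ with*
$$\|D^i(\Phi-\mathrm{id})\|\le Cc_2\qquad(1\le i\le q).$$
*Moreover, $\Phi_t=x_t$ for roots, and $\|\Phi_s\|^2\ge\|u_s\|^2/2$ for the other nodes.*

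**Proof.** Let $\prec$ be a total order of the nodes in which smaller depths come first. We have the telescoping identity
$$1-\prod_{s\in M(t)}\chi_s=\sum_{s\in M(t)}(1-\chi_s)\prod_{s'\in M(t),\,s'\prec s}\chi_{s'}.$$
For a non-root node $s$, define
$$W_s:=-\sum_{t:\,s\in M(t)}e_t\prod_{s'\in M(t),\,s'\prec s}\chi_{s'},\qquad\pi_s:=\frac{2(1-\chi_s)W_s}{\rho_s\|u_s\|^2}.$$
The function $\pi_s$ is smooth, because $1-\chi_s$ vanishes for $\|u_s\|^2\le a_s^2/50$. The identity turns (6.3) into
$$f=\varphi+\sum_{s\text{ not a root}}\frac{\rho_s}2\|u_s\|^2(1+\pi_s).$$
We will see that $|\pi_s|\le1/2$, so we may put $\Phi_s:=\sqrt{1+\pi_s}\,u_s$.

In the following estimates $0\le i\le q$, and no constant depends on $n_0$ or $N$. We have $\|D^i\zeta_t\|\le Ca_t^{-i}$. For non-root $t$, this gives $\|D^ib_t\|\le C(T/a_{p(t)})^i$, and therefore

$$\|D^i(u_t-x_t)\|\le Ca_t(T/a_{p(t)})^q=C\eta T^q.\tag{6.4}$$

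In particular, the derivatives of $u_t$ of orders $1,\dots,q$ are bounded by $C$. Hence $\|D^i\chi_t\|\le Ca_t^{-i}$. Since $u_t-x_t$ vanishes for $\|x_t\|^2\ge2$, we also have $\|D^ie_t\|\le C\rho_t$. For roots, $\|D^ie_t\|\le C\rho_ta_0^{-i}$.

The sum defining $W_s$ has at most $T$ terms. Each has at most $T$ factors $\chi_{s'}\in[0,1]$, all with $a_{s'}\ge a_s$. The Leibniz rule and (6.2) give
$$\|D^iW_s\|\le CT\,\eta a_s^{q+2}\rho_s\,(T/a_s)^i.$$
The functions $a_s^2(1-\chi_s)/\|u_s\|^2$ and $a_s(1-\chi_s)u_s/\|u_s\|^2$ are fixed functions of $u_s/a_s$ that are bounded together with their derivatives. So their $i$-th derivatives in $x$ are at most $Ca_s^{-i}$. Consequently,
$$\|D^i\pi_s\|+\|D^i(\pi_su_s)\|\le C\eta T^{q+1}.$$
For small $c_2$ this gives $|\pi_s|\le1/2$. From $\Phi_s-u_s=\pi_su_s/(1+\sqrt{1+\pi_s})$ and (6.4), we conclude that $\|D^i(\Phi_s-x_s)\|\le C\eta T^{q+1}$.

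The block $\Phi_s$ depends only on the blocks of its own copy and on the next root. Thus each block of variables influences at most $2T$ of the maps $\Phi_s-x_s$. Summing squares, for $i\ge1$ we obtain $\|D^i(\Phi-\mathrm{id})\|\le\sqrt{2T}\,C\eta T^{q+1}\le Cc_2$. □

We fix $c_2\le1/2$ so small that the bound of Lemma 6.1 is at most $1/100$. Then $\Phi$ is a diffeomorphism of $\mathbb R^n$. Every term of a derivative of $\Phi^{-1}$ of order at least two contains a factor $D^i\Phi$ with $i\ge2$. So, decreasing $c_2$ further, we may assume that the charts (2.1) satisfy $\|D^i\Psi_a\|\le1$ for $2\le i\le q$.

Next, we examine the root part.

**Lemma 6.2.** *There are absolute constants $c_0\in(0,1/32]$ and $c_1>0$ such that $\|D^2\varphi\|\le1/2$, $\|D^3\varphi\|\le1/2$ and $f(0)-\inf f\le Na_0^3$. Moreover, $\|\nabla f(x)\|\ge c_1a_0^2$ whenever $\zeta_t(x)<3/4$ for the last root $t$.*

**Proof.** We have $\varphi(x)=c_0a_0^3\bar\varphi(x/a_0)$, where $\bar\varphi$ does not depend on $a_0$ or $c_0$. Each term of $\bar\varphi$ involves at most two consecutive root blocks and has bounded second and third derivatives. Hence $\|D^2\bar\varphi\|$ and $\|D^3\bar\varphi\|$ are bounded independently of $N$ and $n_0$, and a small $c_0$ gives the first two bounds. The third follows from $f(0)\le0$ and $\inf f=\inf\varphi\ge-32c_0a_0^3N$.

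Let $t$ now be the first root with $\zeta:=\zeta_t<3/4$. Then $b_t=1$. Put $z:=x_t/a_0$, $S:=\sqrt{1+\|z\|^2}$ and $\nu:=v_t-\zeta z/S$. The gradient of $\bar\varphi$ in block $t$ is
$$G=z-16\gamma\,\nu/S\qquad\text{for some }\gamma\text{ with }1\le\gamma\le1+8\max h'.$$
Here $\gamma\ge1$ because $h'\ge0$ and $1+\zeta_{t'}>0$ for the next root $t'$, if there is one. We have $1-|\zeta|\le\|\nu\|\le1$ and $z^T\nu=\zeta/S$. Considering $\zeta\ge-3/4$ and $\zeta<-3/4$ separately, we find
$$G^T\nu=(\zeta-16\gamma\|\nu\|^2)/S\le-1/(4S).$$
Thus $\|G\|\ge\max(1/(4S),\|z\|-16\gamma)$, which is bounded below by a positive absolute constant. Finally, $\|\nabla f(x)\|\ge\frac12\|\nabla F(\Phi(x))\|\ge\frac12c_0a_0^2\|G\|$. □

The next lemma says that an evaluation reveals at most one new vector $v_t$. Let $f_k$ be obtained from (6.3) by restricting the second sum to $t\le k$. It is determined by $v_1,\dots,v_k$.

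**Lemma 6.3.** *On the open set $O_k:=\{x\mid\zeta_t(x)<1/4\text{ for all }t\ge k\}$, we have $f=f_k$.*

**Proof.** We first observe that for a non-root node $s$,

$$b_s=1\ \text{ and }\ \zeta_s<1/2\quad\Longrightarrow\quad\|u_s\|\ge a_s/5.\tag{6.5}$$

Indeed, suppose that $b_s=1$ and $\|u_s\|<a_s/5$. Then $\|x_s\|\le6a_s/5\le1$, so $u_s=x_s-a_sv_s$. Hence $v_s^Tx_s\ge4a_s/5$ and $\zeta_s\ge4/\sqrt{61}>1/2$.

Now let $x\in O_k$, $t>k$ and $e_t(x)\ne0$. Then $b_t>0$, so $\zeta_{p(t)}>1/4$. Thus $p(t)<k<t$, that is, $k\in M(t)$. Consider the path that descends from an earlier sibling $s_0$ of $t$ to $k$. Since $b_t>0$, the order of the switches gives $b_{s_0}=1$.

Let $s$ be the first node of this path with $\zeta_s<1/2$. It exists because $\zeta_k<1/4$. Either $s=s_0$ or $\zeta_{p(s)}\ge1/2$, and in both cases $b_s=1$. By (6.5), $\chi_s=0$. Since $s\in M(t)$, the $t$-th term of the second sum in (6.3) vanishes. □

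We pass to arbitrary algorithms by choosing the vectors at random.

**Lemma 6.4.** *Let $n_0\ge64\log(2NT)$. For every randomized algorithm, even one that receives derivatives of all orders, there are unit vectors $v_t$ such that, with probability at least $3/4$, its $k$-th point lies in $O_k$ for all $k\le NT$.*

**Proof.** Draw the $v_t$ independently and uniformly from the unit sphere, and fix the seed. Let $\tilde x^k$ be the $k$-th point of the algorithm when its $i$-th evaluation is answered with $f_i$ for each $i<k$. Then $\tilde x^k$ depends only on $v_1,\dots,v_{k-1}$.

For a unit vector $z$ and $0\le\delta<1$, the cap $\{v\mid v^Tz\ge\delta\}$ has probability at most $\exp(-n_0\delta^2/2)$ [3, Lemma 2.2]. Thus, for $t\ge k$, the event $\zeta_t(\tilde x^k)\ge1/4$ has probability at most $\exp(-n_0/32)$. By the union bound, with probability at least $3/4$ we have $\tilde x^k\in O_k$ for all $k\le NT$.

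On this event, Lemma 6.3 and induction show that the $\tilde x^k$ are the points generated on $f$. Averaging over the seed, we find one choice of the $v_t$ with the stated property. □

Together, these lemmas reduce the lower bound to a counting problem.

**Proposition 6.1.** *Let $\Delta\ge1$ and $\epsilon\le\epsilon_0(q)$. Suppose that a tree with $T$ nodes has admissible labels with*

$$(q+3)^2\,\ell^*\log_2(2T)\le K.\tag{6.6}$$

*Then $\mathcal N(\mathcal P^q(\Delta,\kappa),\epsilon)\ge c\,\Delta\epsilon^{-3/2}T$ for an absolute constant $c>0$. If the labels take at most $m$ values, the same bound holds for $\mathcal P^q_{m,\beta}(\Delta,\kappa)$.*

**Proof.** Take $a_0:=\sqrt{2\epsilon/c_1}$ and $N:=\lfloor\Delta/a_0^3\rfloor$. For small $\epsilon_0(q)$, we have $a_0^3\le1/4$ and $Q\le T^{q+2}/\epsilon$. Since $\kappa=\epsilon^{1-K}$, condition (6.6) implies that every non-root weight is at most $\kappa/2$.

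By (2.1) and Lemmas 6.1 and 6.2, the function $f$ belongs to $\mathcal P^q(\Delta,\kappa)$. Every eigenvalue of $\nabla^2F_a(0)$ above $1$ lies in $[0.98\rho_s,1.03\rho_s]$ for a non-root node $s$. Also $\|\nabla f(0)\|=16c_0a_0^2\le1$. Hence $f\in\mathcal P^q_{m,\beta}(\Delta,\kappa)$ if there are at most $m$ label values.

The last root has number $(N-1)T+1$. By Lemmas 6.2 and 6.4, with probability at least $3/4$ the first $(N-1)T+1$ points all satisfy $\|\nabla f\|\ge2\epsilon$. The assertion follows from $N-1\ge\Delta/(2a_0^3)$. □

### 6.3 Nonconvex case

We now choose the trees and obtain the main theorem. In its statement, $c$ and $C$ are positive constants that do not depend on $\Delta$, $\kappa$ or $\epsilon$.

**Theorem 6.1.** *Let $q\ge2$, $\Delta\ge1$, $\kappa\ge1$ and $\epsilon\le\epsilon_0(q)$.*

(a) *With constants depending only on $q$,*
$$c\,K^{\frac12\log_qK-C\log\log(K+2)}\le\frac{\mathcal N(\mathcal P^q(\Delta,\kappa),\epsilon)}{\Delta\epsilon^{-3/2}}\le C\,K^{\frac12\log_2K+8}.$$
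*In particular, (1.4) holds for the class of Assumption 1.*

(b) *With constants depending only on $q$, $m$ and $\beta$,*
$$c\,(1+\log K)^m\le\frac{\mathcal N(\mathcal P^q_{m,\beta}(\Delta,\kappa),\epsilon)}{\Delta\epsilon^{-3/2}}\le C\,(1+\log K)^m.$$

*The lower bounds hold on $C^\infty$ functions, and they remain true if an evaluation returns derivatives of all orders.*

**Proof.** The upper bounds follow from Theorem 5.1. For bounded $K$, the lower bounds follow from Proposition 6.1 with $T=1$. So let $K$ be large.

(a) Take a tree of depth $J$ in which every node of depth $j-1$ has $q^{J-j}$ children, for $1\le j\le J$. If the node has label $\ell$, where the root counts as $0$, give its children the labels
$$\ell+iq^j,\qquad i=q^{J-j},\dots,2,1,$$
in this order. The label of a node $s$ exceeds those of its parent and of its later siblings by at least $q^{|s|}$. Hence (6.1) holds. We have
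$$\ell^*=Jq^J,\qquad q^{J(J-1)/2}\le T\le(J+1)q^{J(J-1)/2}.$$
So (6.6) holds when $CJ^3q^J\le K$. This allows $J=\log_qK-3\log_q\log_qK-O(1)$. Then $\log_qT\ge\frac12(\log_qK)^2-C\log K\log\log K$, and Proposition 6.1 gives the bound.

(b) Let the nodes be the nondecreasing sequences in $\{1,\dots,m\}$ of length at most $J$. The children of a sequence are its extensions by one entry, in decreasing order of that entry. Give the label $iq^J$ to a sequence with last entry $i$. If $s\in M(t)$, the last entry of $s$ exceeds that of $t$, so (6.1) holds. There are $m$ label values, $\ell^*=mq^J$ and $T=\binom{J+m}m$. For large $K$, condition (6.6) holds with $J=\lfloor\frac12\log_qK\rfloor$, and $T\ge(J/m)^m$. □

**Remark 6.1.** For $q=3$, the hard function is the weighted penalty function $\varphi+\frac12\sum_s\rho_s\|\Phi_s\|^2$. Its constraint Jacobian has singular values in $[0.99,1.01]$, and the objective and the constraints have bounded second and third derivatives. Thus the factor $K^{\Theta(\log K)}$ is already needed for penalty functions of very regular problems, when the algorithm sees only the sum.

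### 6.4 Hidden strongly convex case

Finally, we show that the same dependence on $\kappa$ occurs at constant accuracy for a distorted quadratic. Let $\mathcal Q(\kappa)$ consist of the functions $f=\frac12\Phi^TA\Phi$, in all dimensions, where $\Phi:\mathbb R^n\to\mathbb R^n$ is $C^2$ and
$$I\preceq A\preceq\kappa I,\qquad\|D\Phi-I\|\le\tfrac1{100},\qquad\|D^2\Phi\|\le\tfrac1{100},\qquad f(x_0)\le1.$$
Such a function has a unique stationary point, where it vanishes.

**Theorem 6.2.** *As $\kappa\to\infty$, the number of evaluations necessary and sufficient on $\mathcal Q(\kappa)$ to find $x$ with $f(x)<1/100$, with probability at least $1/2$, is*
$$(\log\kappa)^{(1/2+o(1))\log_2\log\kappa}.$$

**Proof.** By (2.1), $\mathcal Q(\kappa)\subseteq\mathcal P^2(1,2\kappa)$. Moreover, $f\le\frac12\|A\Phi\|^2\le\|\nabla f\|^2$. Theorem 5.1 (a) with $\epsilon=1/20$ gives the upper bound.

For the lower bound, use (6.3) with $q=2$, $N=1$, $a_0=1$ and the tree of Theorem 6.1 (a). Replace the data of the root by $\rho_1:=1$ and $e_1:=\frac12(\|x_1-v_1\|^2-\|x_1\|^2)$. The term $e_1$ occurs in no $W_s$. So Lemmas 6.1, 6.3 and 6.4 remain true, now with $\varphi=\frac12\|x_1-v_1\|^2$.

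After translating the root block of $\Phi$ by $-v_1$, we have $f=\frac12\sum_t\rho_t\|\Phi_t\|^2$ and $f(0)=1/2$. The logarithm of the largest weight is $O(J^32^J)$. Thus $f\in\mathcal Q(\kappa)$ for some $J=(1-o(1))\log_2\log\kappa$.

Let $x\in O_k$ with $k\le T$, and let $s$ be the first node with $\zeta_s<1/2$ on the path from the root to $k$. If $s$ is the root, the computation for (6.5) gives $\|x_1-v_1\|\ge1/5$, so $f(x)\ge1/50$. Otherwise $b_s=1$, and (6.5) and Lemma 6.1 give $f(x)\ge\rho_sa_s^2/100\ge1/100$. By Lemma 6.4, more than $T\ge2^{J(J-1)/2}$ evaluations are necessary. □

## 7 Concluding remarks

We have determined the cost of not knowing the coordinates in which a function has a Lipschitz continuous Hessian. Under Assumption 1, and in unrestricted dimension, it is a factor $K^{(1/2+o(1))\log_2K}$ over the classical bound. With $m$ clusters of large eigenvalues and a bounded initial gradient, it is a factor of order $(1+\log K)^m$. Regularized Newton steps without line search, together with negative curvature steps, attain both bounds. Neither randomization nor higher derivatives improve them.

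Three matters are left open. The two sides of (1.4) differ by a factor $K^{O(\log\log K)}$. For $q\ge3$, Theorem 6.1 (a) gives the order of the exponent but not its leading constant. Finally, our method assumes exact arithmetic and known constants, its parameters are very conservative, and we have not tested it numerically. An adaptive choice of the parameters, in the spirit of [19], would be needed for practical use.
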